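# Nonnegative Losses Remove the Logarithm from Parameter-free Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online gradient descent has regret $G\|u\|\sqrt T$ on $G$-Lipschitz convex losses when its stepsize is tuned to the norm of the comparator $u$. Parameter-free methods avoid this tuning at the cost of a square-root-logarithmic factor, which is unavoidable for linear losses. However, most losses in machine learning are nonnegative, and the known lower bounds are tight only in the region where such a loss can remain linear. We determine the minimax regret of parameter-free learning for nonnegative losses, up to a universal constant, for every horizon, comparator norm, and permitted regret at the origin. For large comparators the logarithm leaves the leading term, and even the leading constant of tuned gradient descent is attainable. We also give a method with regret $O(G\|u\|\sqrt T)+L_T/\sqrt T$, where $L_T$ is the cumulative loss of the initial point. It uses one first-order query per round and needs no distance estimate or initial wealth. The factor $1/\sqrt T$ has the smallest order that permits a logarithm-free bound. Logarithm-free rates for stochastic convex optimization follow, in expectation and with high probability.

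## 1 Introduction

We study online convex optimization on a closed convex set $K\subseteq\mathbb R^d$ that contains the initial point $0$. In round $t$, a learner plays $x_t\in K$ and then observes the value and a subgradient at $x_t$ of a convex loss $f_t$. Its regret against $u\in K$ is
$$R_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$
For $G$-Lipschitz losses, online gradient descent achieves $R_T(u)\le G\|u\|\sqrt T$. The required stepsize depends on $\|u\|$, which is unknown in practice.

*Parameter-free methods* compete with all comparators at once (Streeter and McMahan, 2012; McMahan and Orabona, 2014; Orabona and Pál, 2016). Given a budget $\epsilon$ for $R_T(0)$, often called the initial wealth, they lose a factor of order $\sqrt{\log(1+G\|u\|\sqrt T/\epsilon)}$ relative to tuned gradient descent. Matching lower bounds are known for linear losses (Streeter and McMahan, 2012; Orabona, 2013; Zhang et al., 2022), and this factor is commonly regarded as the price of not tuning.

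The hinge, logistic, and absolute losses have a property that linear losses lack: they are nonnegative. Chen et al. (2022) built parameter-free methods that use this information, but noted that their improvement does not appear in worst-case rates. Mayo et al. (2022) transferred the logarithmic lower bound to the hinge loss, but their bound matches the known upper bound only for $G\|u\|\le1$, where that loss is linear. This leaves out comparators whose norm grows with $T$, as is usual in kernel learning. *What is the price of not knowing $\|u\|$ when the losses are nonnegative?*

In this paper, we answer this question. First, we characterize the minimax regret for all parameter values. If the loss of the initial point is at most $B$ in every round, the logarithm multiplies only the geometric mean of $G\|u\|$ and $\min\{G\|u\|,B\}$. Second, we propose **Truncated Scale Mixture**, the method behind the upper bound. With a fixed choice of constants, it removes both the logarithm and the parameter $\epsilon$, in exchange for a $1/\sqrt T$ fraction of the cumulative loss of the initial point. Finally, we derive the corresponding rates for stochastic convex optimization.

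## 2 Preliminary

We use the Euclidean norm and natural logarithms, and write $[z]_+=\max\{z,0\}$.

### 2.1 Online gradient descent & Lipschitz losses

**Assumption 1 (Lipschitz continuity).** Each $f_t:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz, where $G>0$ is known.

**Theorem 1 (standard; Zinkevich, 2003).** *Let $h_1,\dots,h_n$ be convex and $G$-Lipschitz, with $n\le T$, and let $K_r=\{x\in K:\|x\|\le r\}$. Projected online subgradient descent on $K_r$, started at $0$ with stepsize $r/(G\sqrt T)$, produces iterates $y_t$ such that*
$$\sum_{t=1}^n\big(h_t(y_t)-h_t(u)\big)\le Gr\sqrt T\qquad\text{for all }u\in K_r.$$

### 2.2 Parameter-free learning & the logarithmic factor

The following bound is our benchmark. Its leading term is optimal for linear losses, including the constant $\sqrt2$.

**Theorem 2 (Zhang et al., 2022).** *Let $K=\mathbb R^d$ and $\epsilon>0$. Under Assumption 1, there is a learner such that, for every $u$ and $U=G\|u\|$,*
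$$R_T(u)\le\epsilon+U\sqrt{2T}\left(\sqrt{\log\big(1+U\sqrt T/\epsilon\big)}+2\right).$$

### 2.3 Truncated models & nonnegative losses

**Assumption 2 (nonnegativity).** Each $f_t$ is nonnegative on $K$.

Any loss with a known lower bound satisfies this assumption after a shift. The lower bound need not be tight, and the losses need not share a minimizer. We write
$$L_T=\sum_{t=1}^Tf_t(0).$$
For the hinge and logistic losses, $L_T\le T$.

After observing $f_t(x_t)$ and $g_t\in\partial f_t(x_t)$, the learner can form the truncated model of Asi and Duchi (2019):
$$m_t(x)=\big[f_t(x_t)+\langle g_t,x-x_t\rangle\big]_+,\qquad b_t=m_t(0).$$
This function is convex and $G$-Lipschitz. It satisfies $0\le m_t\le f_t$ on $K$ and $m_t(x_t)=f_t(x_t)$. Therefore,
$$R_T(u)\le\sum_{t=1}^T\big(m_t(x_t)-m_t(u)\big),\qquad\sum_{t=1}^Tb_t\le L_T.\tag{1}$$

## 3 Improved minimax regret for nonnegative losses

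Before describing the method, we explain why nonnegativity helps and state the best regret that it allows.

### 3.1 Connection between nonnegativity and the scale of the comparator

A distant point can be much worse than the origin in a single round, but it can be better by at most $b_t$. To quantify this asymmetry, fix $\nu\in(0,1]$ and define the scales
$$r_i=(1+\nu)^i,\qquad c_i=Gr_i\qquad(i\in\mathbb Z).$$

**Proposition 1.** *If $\|y\|\le r_i$, the normalized excess loss $\ell=(m_t(y)-b_t)/c_i$ satisfies*
$$-\min\{1,b_t/c_i\}\le\ell\le1,\qquad c_i[-\ell]_+^2\le\min\{c_i,b_t^2/c_i\}.\tag{2}$$
*Moreover, for every $b\ge0$,*
$$\sum_{i\in\mathbb Z}\min\{c_i,b^2/c_i\}\le4b/\nu.\tag{3}$$

*Proof.* Lipschitz continuity gives $|\ell|\le1$, and $m_t\ge0$ gives $\ell\ge-b_t/c_i$. This proves (2). In (3), the terms with $c_i\le b$ and those with $c_i>b$ form two geometric series. Each has ratio $1/(1+\nu)$ and largest term at most $b$, so each sums to at most $b(1+\nu)/\nu\le2b/\nu$. ∎

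Suppose that the cost of considering scale $i$ in one round is $O(c_i[-\ell]_+^2/\sqrt T)$. By Proposition 1, considering all scales in all rounds then costs only $O(L_T/\sqrt T)$. No prior over scales is needed, and so no logarithm of a prior weight appears. Section 4 constructs a method with this property.

### 3.2 Minimax regret under nonnegativity

Let $K=\mathbb R^d$ with $d\ge T$. Consider all loss sequences that satisfy Assumptions 1 and 2 and have $f_t(0)\le B$. Among learners that guarantee $R_T(0)\le\epsilon$ on these sequences, let $V_T(\epsilon,U,B)$ be the infimum of the worst-case regret against $\{u:G\|u\|\le U\}$. The proof of the next theorem is given in Appendix B.

**Theorem 3.** *Let $T\ge1$ and $\epsilon,U,B>0$, and put $M=\min\{U,B\}$. Then, with universal constants,*
$$V_T(\epsilon,U,B)=\Theta\left(\min\left\{MT,\ \ U\sqrt T+\sqrt{UMT\log\big(1+U\sqrt T/\epsilon\big)}\right\}\right).$$
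*The upper bound holds for every $K$ and $d$. The lower bound also holds for the expected regret of randomized learners that observe all of $f_t$ after playing.*

For $U\le B$, this is the classical rate for linear losses. For $U>B$, the coefficient of the square-root logarithm grows as $\sqrt U$ instead of $U$. Once $U\ge B\log(1+U\sqrt T/\epsilon)$, protecting the origin costs only a constant factor.

## 4 Making parameter-free learning logarithm-free

We now give the method. It requires neither $\|u\|$ nor $B$.

### 4.1 Truncated Scale Mixture

The method runs one copy of gradient descent per scale on the models $m_t$ and mixes the copies with the origin. Each copy has scores that record its advantage over the origin. A score is reduced slightly in every round and is never allowed below zero.

The construction uses *levels* $p_i\ge1$ and nondecreasing *floors* $\theta_t\ge0$, which are specified in Theorems 4 and 5. Set
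$$\delta=\frac\nu{\sqrt T},\qquad\bar\lambda_i=\min\left\{\frac12,\frac{p_i}{\nu\sqrt T}\right\}.$$
The *rates* of scale $i$ are $2^{-j}\bar\lambda_i$ for $j=0,\dots,\lceil\log_2(p_i/\nu)\rceil$. There is one score for each pair $k=(i,\lambda)$ of a scale and one of its rates.

Let $\psi(z)=e^z-1-z-z^2/2$ for $z\ge0$, and $\psi(z)=0$ for $z<0$. The potential and weight of a score $s$ are
$$\Phi_k(s)=\frac{\psi(\lambda s)}{\lambda\,\psi'(p_i)},\qquad W_k(s)=\Phi_k(s)-\Phi_k(s-1).$$

**Algorithm 1: Truncated Scale Mixture**

Initialize $B_0=0$, all $y_{1,i}=0$, and all $s_{1,k}=0$. For $t=1,\dots,T$:

1. Play $x_t=\sum_{k=(i,\lambda)}W_k(s_{t,k})\,y_{t,i}$, and form $m_t$ and $b_t$.
2. Set $B_t=\max\{B_{t-1},b_t\}$ and $I_t=\{i:\theta_t\le c_i<B_t/\delta\}$.
3. For $k=(i,\lambda)$, define
$$\ell_{t,i}=\frac{m_t(y_{t,i})-b_t}{c_i},\qquad\tilde s_{t,k}=s_{t,k}-\ell_{t,i}-2\lambda[-\ell_{t,i}]_+-\delta.$$
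4. Let $\mu_t$ be the smallest $\mu\ge0$ such that
$$\sum_{k=(i,\lambda):\,i\in I_t}W_k(\tilde s_{t,k}-\mu/c_i)\le1.$$
5. For $i\in I_t$, set $s_{t+1,k}=[\tilde s_{t,k}-\mu_t/c_i]_+$. Obtain $y_{t+1,i}$ from $y_{t,i}$ by one step of the method in Theorem 1, with loss $m_t$ and radius $r_i$.
6. For $i\notin I_t$, set $s_{t+1,k}=0$ and $y_{t+1,i}=0$.

Our floors are positive whenever $B_t>0$, so $I_t$ is finite. Only these scales are stored. Each $W_k$ is continuous, nondecreasing, and zero on $(-\infty,0]$. Hence $\mu_t$ exists and the weights always sum to at most one. The remaining weight is placed on the origin, so $x_t\in K$.

### 4.2 Regret analysis of Truncated Scale Mixture

The first guarantee uses only $G$ and $T$ as inputs. The second accommodates a prescribed regret at the origin. Both are proved in Appendix A.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. With $\nu=1$, $p_i=10$, and $\theta_t=B_t/(2T^{3/2})$, Algorithm 1 satisfies, for every $u\in K$,*
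$$R_T(u)\le\big(25\sqrt T+60\big)\,G\|u\|+\frac{L_T}{\sqrt T}.$$

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold. Given $\epsilon>0$ and $\nu\in(0,1]$, run Algorithm 1 with*
$$p_i=10+4\log\frac{1+c_i\sqrt T/\epsilon}{\nu^2},\qquad\theta_t=\frac\epsilon{2T}.$$
*For $u\in K$, put $U=G\|u\|$ and $\Lambda=1+\log\frac{1+U\sqrt T/\epsilon}{\nu}$. Then*
$$R_T(u)\le\epsilon+(1+5\nu)\,U\sqrt T+22\sqrt{U\min\{UT,L_T\}\,\Lambda}+78\,U\Lambda.$$

**Table 1.** Regret bounds for $G=1$, $f_t(0)\le1$, and $1\le U=\|u\|\le\sqrt T$, as $T$ grows.

| Algorithm | Regret against $0$ | Regret against $u$ | Needs $U$ |
|---|---|---|---|
| Tuned gradient descent | $O(U\sqrt T)$ | $U\sqrt T$ | yes |
| Zhang et al. (2022), $\epsilon=\sqrt T$ | $\sqrt T$ | $O(U\sqrt{T\log(1+U)})$ | no |
| **Theorem 4** | $\sqrt T$ | $O(U\sqrt T)$ | no |
| Zhang et al. (2022), Chen et al. (2022), $\epsilon=1$ | $1$ | $O(U\sqrt{T\log T})$ | no |
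| **Theorem 5**, $\epsilon=1$, $\nu=1/\log T$ | $1$ | $(1+o(1))U\sqrt T+O(\sqrt{UT\log T})$ | no |

**Matching the tuned constant:** When $\log T\ll U\le\sqrt T$, the last row of Table 1 is $(1+o(1))U\sqrt T$. By Lemma 4, no learner can guarantee less than $U\sqrt T$ in high dimension, even if it knows $U$. Thus, adaptation in this range has no first-order cost, although the regret at the origin is at most one.

**Optimality of the factor $1/\sqrt T$:** Suppose that a learner guarantees $R_T(u)\le\kappa G\|u\|\sqrt T+\alpha L_T/\sqrt T$. Theorem 3 with $U=B=1$ and $\epsilon=\alpha\sqrt T$ gives
$$\kappa+\alpha=\Omega\left(\min\left\{\sqrt T,\sqrt{\log(1+1/\alpha)}\right\}\right).$$
Therefore, $\kappa$ cannot remain bounded if $\alpha\to0$ as $T\to\infty$.

**Computational cost:** In Theorem 4, there are $O(\log T)$ active scales with five rates each. A round uses one query to $f_t$ and $O(\log T)$ projected steps. Since $\tilde s_{t,k}\le s_{t,k}+b_t/c_i$, we have $\mu_t\in[0,b_t]$, and bisection finds it. Overestimating $\mu_t$ adds only the amount of the overestimate to the regret bound.

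### 4.3 Convergence analysis for stochastic convex optimization

Let $f_1,\dots,f_T$ be i.i.d. and satisfy Assumptions 1 and 2. Assume that $F=\mathbb Ef_1$ is finite and has a minimizer $x^\star$ over $K$. Put $D=\|x^\star\|$, $F^\star=F(x^\star)$, and $\bar x=\frac1T\sum_tx_t$. The proof of the next theorem is given in Appendix C.

**Theorem 6.** *The method of Theorem 4 satisfies*
$$\mathbb EF(\bar x)-F^\star\le\frac{86\,GD+F^\star}{\sqrt T}.$$
*Suppose also that $f_t(0)\le B$ almost surely, for some $B>0$. Run the same method on $f_t+G\|\cdot\|/\sqrt T$, with $2G$ in place of $G$. For every $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$F(\bar x)-F^\star=O\left(\frac{GD\sqrt{\log(2/\zeta)}+B\log(2/\zeta)}{\sqrt T}\right).$$
*Neither run uses $D$, $F^\star$, $B$, or $\zeta$.*

In particular, the expected error has the tuned order $GD/\sqrt T$ whenever the lower bound $0$ is within $O(GD)$ of the optimal value.

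## 5 Related work

**Parameter-free online learning:** General comparator-adaptive bounds contain a logarithmic factor (McMahan and Orabona, 2014; Cutkosky and Orabona, 2018; Mhammedi and Koolen, 2020; Zhang et al., 2022). The closest setting to ours is that of Chen et al. (2022), who use the same feedback and the same truncated models. The closest logarithm-free result is due to Vovk (2005), who obtained regret $O((\|u\|+1)\sqrt T)$ against a reproducing kernel Hilbert space by defensive forecasting. His result concerns binary outcomes and a fixed loss function, and the learner sees the features before predicting. Our learner commits to a point of $K$ before seeing anything about an arbitrary nonnegative Lipschitz convex loss.

**Price of adaptivity:** For general stochastic convex problems, Carmon and Hinder (2024) showed that a multiplicative uncertainty $\rho$ in $D$ costs a factor $\Omega(\sqrt{\log\rho})$ in expectation. For gradient-based methods, it also costs $\Omega(\sqrt{\log\log\rho})$ at constant confidence. Theorem 6 avoids these factors by using loss values and allowing an additive term that depends on them. Lawrence et al. (2025) obtained optimal sample complexity at a prescribed confidence through regularized empirical risk minimization. Kreisler et al. (2026) handle an unknown Lipschitz constant by clipping model outputs. Neither work gives an adversarial regret bound.

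**Lower bounds on the loss:** Hazan and Kakade (2019) replaced the optimal value in Polyak's stepsize by a lower bound, at a logarithmic cost. The idea of paying a $1/\sqrt T$ fraction of the gap to a loose lower bound appears in Orvieto et al. (2022), for smooth stochastic problems with bounded iterates. Takezawa et al. (2024) obtained such a term without that assumption for deterministic smooth problems, by damping Polyak's stepsize by $\sqrt T$. Theorem 4 makes this exchange for nonsmooth adversarial losses while retaining linear dependence on $\|u\|$.

**Aggregation over scales:** Combining learners on balls of increasing radius by a multi-scale experts method is due to Foster et al. (2017); see also Bubeck et al. (2017) and Chen et al. (2021). Our penalty proportional to $\lambda$ and our mixture over rates follow Cesa-Bianchi et al. (2007) and Koolen and van Erven (2015). Clipping scores at zero is used in regret matching$^+$ (Tammelin, 2014), and discrete derivatives of potentials are used by Harvey et al. (2020). The new step is Lemma 1, which charges a scale only for its squared gains and so allows Proposition 1 to replace the prior.

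## 6 Conclusion

We determined the minimax regret of parameter-free online learning for nonnegative Lipschitz convex losses. The classical logarithmic price applies in full when $G\|u\|$ is at most the loss of the initial point, and it fades for larger comparators. Truncated Scale Mixture removes both the logarithm and the initial wealth at an additive cost of $L_T/\sqrt T$. We have not optimized the numerical constants or evaluated the method empirically. Our guarantees require a Lipschitz bound before each prediction, although Appendix D shows that neither a global bound nor the horizon must be known.

## References

- H. Asi and J. Duchi (2019). Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*
- S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh (2017). Online auctions and multi-scale online learning. *EC*.
- Y. Carmon and O. Hinder (2024). The price of adaptivity in stochastic convex optimization. *COLT*.
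- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- K. Chen, A. Cutkosky, and F. Orabona (2022). Implicit parameter-free online learning with truncated linear models. *ALT*.
- L. Chen, H. Luo, and C.-Y. Wei (2021). Impossible tuning made possible: a new expert algorithm and its applications. *COLT*.
- A. Cutkosky and F. Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- D. Foster, S. Kale, M. Mohri, and K. Sridharan (2017). Parameter-free online learning via model selection. *NeurIPS*.
- N. Harvey, C. Liaw, E. Perkins, and S. Randhawa (2020). Optimal anytime regret for two experts. *FOCS*.
- E. Hazan and S. Kakade (2019). Revisiting the Polyak step size. arXiv:1905.00313.
- W. Koolen and T. van Erven (2015). Second-order quantile methods for experts and combinatorial games. *COLT*.
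- I. Kreisler, Y. Carmon, and O. Hinder (2026). Clipping the price of adaptivity at the tail. arXiv:2606.22669.
- J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, and O. Hinder (2025). The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336.
- J. Mayo, H. Hadiji, and T. van Erven (2022). Scale-free unconstrained online learning for curved losses. *COLT*.
- H. B. McMahan and F. Orabona (2014). Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*.
- Z. Mhammedi and W. Koolen (2020). Lipschitz and comparator-norm adaptivity in online learning. *COLT*.
- F. Orabona (2013). Dimension-free exponentiated gradient. *NeurIPS*.
- F. Orabona and D. Pál (2016). Coin betting and parameter-free online learning. *NeurIPS*.
- A. Orvieto, S. Lacoste-Julien, and N. Loizou (2022). Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. *NeurIPS*.
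- M. Streeter and H. B. McMahan (2012). No-regret algorithms for unconstrained online convex optimization. *NeurIPS*.
- Y. Takezawa, H. Bao, R. Sato, K. Niwa, and M. Yamada (2024). Parameter-free clipped gradient descent meets Polyak. *NeurIPS*.
- O. Tammelin (2014). Solving large imperfect information games using CFR+. arXiv:1407.5042.
- V. Vovk (2005). Competitive on-line learning with a convex loss function. arXiv:cs/0506041.
- Z. Zhang, A. Cutkosky, and I. Paschalidis (2022). PDE-based optimal strategy for unconstrained online learning. *ICML*.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Proofs of Theorems 4 and 5

Each $\Phi_k$ is twice continuously differentiable. The functions $\Phi_k$, $\Phi_k'$, and $\Phi_k''$ are nonnegative, nondecreasing, and zero on $(-\infty,0]$. By convexity,
$$\Phi_k'(s-1)\le W_k(s)\le\Phi_k'(s).\tag{4}$$
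Since $W_k(s_{t,k})\le1$ and $\Phi_k'(s)=\psi'(\lambda s)/\psi'(p_i)$, the first inequality implies
$$s_{t,k}\le1+p_i/\lambda\qquad(1\le t\le T+1).\tag{5}$$

**Lemma 1.** *Fix $k=(i,\lambda)$, $s\ge0$, and $\ell\in[-1,1]$. Put $a=[-\ell]_+$ and $\tilde s=s-\ell-2\lambda a-\delta$. Then*
$$W_k(s)\,\ell+\Phi_k(\tilde s)-\Phi_k(s)\le\frac{4\lambda^2a^2}{\delta\,\psi'(p_i)}.$$

*Proof.* Drop the index $k$ and denote the left-hand side by $H$.

**Case when $\ell\ge0$:** Monotonicity and convexity give
$$\Phi(\tilde s)\le\Phi(s-\ell)\le(1-\ell)\Phi(s)+\ell\,\Phi(s-1)=\Phi(s)-\ell\,W(s).$$
Thus, $H\le0$.

**Case when $\ell<0$:** Put $h=\tilde s-s=a-2\lambda a-\delta$. If $h\le0$, then $H\le0$ by monotonicity. Otherwise, $a>\delta$ and $0<h\le a\le1$.

Let $P=\Phi'(s)$ and $Q=\Phi''(s+1)$. Since $\Phi''\le Q$ on $(-\infty,s+1]$ and $h^2\le a$, Taylor's theorem gives
$$\Phi(s+h)-\Phi(s)\le hP+\frac{aQ}2,\qquad W(s)\ge P-\frac Q2.$$
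Consequently,
$$H\le aQ-(2\lambda a+\delta)P.$$
Write $N=\psi'(p_i)$, $z=\lambda s$, and $q=e^z-1-z\ge z^2/2$. Then $NP=q$. Using $\lambda\le1/2$ and $e^{-\lambda}\ge1-\lambda$, we also have
$$NQ=\lambda e^\lambda\big(e^z-e^{-\lambda}\big)\le2\lambda(q+z+\lambda).$$
It follows that
$$NH\le2\lambda az-\frac{\delta z^2}2+2\lambda^2a\le\frac{2\lambda^2a^2}\delta+2\lambda^2a\le\frac{4\lambda^2a^2}\delta.$$
The second inequality maximizes over $z$, and the third uses $a>\delta$. ∎

**Lemma 2.** *Algorithm 1 satisfies*
$$\sum_{t=1}^T\big(m_t(x_t)-b_t+\mu_t\big)\le\mathcal E,\qquad\text{where}\quad\mathcal E=\frac{16}{\nu^3\sqrt T}\sum_{t=1}^T\sum_{i\in\mathbb Z}e^{-p_i/2}\min\{c_i,b_t^2/c_i\}.$$

*Proof.* For every integer $n\ge0$, we have $(n+1)(n+2)\le3\cdot2^n$. Comparing power series therefore gives $\psi'(p)\ge p^2e^{p/2}/3$ for $p\ge0$. Summing over the rates of scale $i$, we obtain
$$\sum_\lambda\frac{4\lambda^2}{\delta\,\psi'(p_i)}\le\frac{16\bar\lambda_i^2}{3\delta\,\psi'(p_i)}\le\frac{16\,e^{-p_i/2}}{\nu^3\sqrt T}.\tag{6}$$

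Define $\Psi_t=\sum_{k=(i,\lambda)}c_i\Phi_k(s_{t,k})$. This sum and the sums over $k$ below have finitely many nonzero terms. Jensen's inequality, with the unused weight on the origin, gives
$$m_t(x_t)-b_t\le\sum_kc_iW_k(s_{t,k})\,\ell_{t,i}.$$
Multiply Lemma 1 by $c_i$, sum over $k$, and apply (2) and (6). This yields
$$m_t(x_t)-b_t+\sum_kc_i\Phi_k(\tilde s_{t,k})-\Psi_t\le\frac{16}{\nu^3\sqrt T}\sum_ie^{-p_i/2}\min\{c_i,b_t^2/c_i\}.\tag{7}$$

For $i\in I_t$, put $\sigma_k=\tilde s_{t,k}-\mu_t/c_i$. Convexity and (4) imply
$$c_i\Phi_k(\tilde s_{t,k})\ge c_i\Phi_k(\sigma_k)+\mu_t\Phi_k'(\sigma_k)\ge c_i\Phi_k(s_{t+1,k})+\mu_tW_k(\sigma_k).$$
If $\mu_t>0$, minimality and continuity show that these weights $W_k(\sigma_k)$ sum to one. For $i\notin I_t$, we have $\Phi_k(\tilde s_{t,k})\ge0=\Phi_k(s_{t+1,k})$. Hence,
$$\sum_kc_i\Phi_k(\tilde s_{t,k})\ge\Psi_{t+1}+\mu_t.$$
Insert this into (7) and sum over $t$, using $\Psi_1=0\le\Psi_{T+1}$. ∎

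**Lemma 3.** *We have $R_T(0)\le\mathcal E$. For $u\in K\setminus\{0\}$, put $U=G\|u\|$ and choose $i$ with $U\le c_i<(1+\nu)U$. Then*
$$R_T(u)\le\mathcal E+T\theta_T+(1+5\nu)U\sqrt T+6\sqrt{p_iU\min\{UT,L_T\}}+6p_iU.$$

*Proof.* By (1) and Lemma 2,
$$R_T(u)\le\mathcal E+\sum_{t=1}^T\big(b_t-\mu_t-m_t(u)\big).\tag{8}$$
This proves the claim for $u=0$.

**Case when $c_i<\theta_T$:** Each summand in (8) is at most $U<\theta_T$ by Lipschitz continuity, so the claim follows.

**Case when $c_i\ge\theta_T$:** Let $\tau$ be the first round with $b_t>\delta c_i$, or $T+1$ if there is none. Since the floors are nondecreasing, $i\in I_t$ exactly when $t\ge\tau$. For $t<\tau$, the summand in (8) is at most $b_t\le\delta c_i$.

Put $A=\min\{T,L_T/c_i\}$, so that $\sum_t[-\ell_{t,i}]_+\le A$ by (1) and (2). Fix a rate $\lambda$ of scale $i$ and let $k=(i,\lambda)$. For $t\ge\tau$, the score update gives
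$$b_t-\mu_t-m_t(y_{t,i})\le c_i\big(s_{t+1,k}-s_{t,k}+2\lambda[-\ell_{t,i}]_++\delta\big).$$
Also, $y_{\tau,i}=0$ and $u\in K_{r_i}$, so Theorem 1 gives
$$\sum_{t=\tau}^T\big(m_t(y_{t,i})-m_t(u)\big)\le c_i\sqrt T.$$
Adding these estimates and using (5), we obtain
$$R_T(u)\le\mathcal E+c_i\left((1+\nu)\sqrt T+1+\frac{p_i}\lambda+2\lambda A\right).\tag{9}$$

It remains to choose $\lambda$. If $\bar\lambda_i^2A\le p_i$, take $\lambda=\bar\lambda_i$. Then
$$p_i/\lambda+2\lambda A\le2p_i+\nu\sqrt T+2\sqrt{p_iA}.$$
Otherwise, the largest rate exceeds $\sqrt{p_i/A}$, while the smallest is at most $1/\sqrt T\le\sqrt{p_i/A}$. Some rate therefore lies in $[\frac12\sqrt{p_i/A},\sqrt{p_i/A}]$, and it satisfies $p_i/\lambda+2\lambda A\le3\sqrt{p_iA}$.

In either situation, (9) and $p_i\ge1$ give
$$R_T(u)\le\mathcal E+c_i\left((1+2\nu)\sqrt T+3p_i+3\sqrt{p_iA}\right).$$
To finish, use $c_i\le(1+\nu)U\le2U$, $(1+\nu)(1+2\nu)\le1+5\nu$, and $c_i\sqrt A\le2\sqrt{U\min\{UT,L_T\}}$. ∎

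*Proof of Theorem 4.* By (1) and (3),
$$\mathcal E\le\frac{64e^{-5}L_T}{\sqrt T}\le\frac{L_T}{2\sqrt T}.$$
Since $B_T\le L_T$, we also have $T\theta_T\le L_T/(2\sqrt T)$. The remaining terms in Lemma 3 sum to at most $(6+6\sqrt{10})U\sqrt T+60U\le(25\sqrt T+60)U$. ∎

*Proof of Theorem 5.* Put $b=\epsilon/\sqrt T$. The choice of levels gives
$$e^{-p_i/2}c_i=\frac{e^{-5}\nu^4c_i}{(1+c_i/b)^2}\le e^{-5}\nu^4\min\{c_i,b^2/c_i\}.$$
Bound the minimum in the definition of $\mathcal E$ by $c_i$ and apply (3). This yields $\mathcal E\le64e^{-5}\epsilon\le\epsilon/2$. Moreover, $T\theta_T=\epsilon/2$. For the scale in Lemma 3, $c_i\le2U$ implies
$$p_i\le10+4\log2+8(\Lambda-1)\le13\Lambda.$$
The result follows from Lemma 3 and $6\sqrt{13}\le22$. ∎

## B Proof of Theorem 3

By rescaling, assume $G=1$. Put $\Lambda_0=\log(1+U\sqrt T/\epsilon)$.

For the lower bound, fix a possibly randomized learner. Suppose that, on every admissible loss sequence, its expected regret is at most $\epsilon$ against $0$ and at most $V$ against every $u$ with $\|u\|\le U$.

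**Lemma 4.** $V\ge\min\{MT,U\sqrt T\}$.

*Proof.* Let $h=\min\{B,U/\sqrt T\}$, and let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. Define $f_t(x)=[h-\sigma_tx^{(t)}]_+$, where $x^{(t)}$ is the $t$-th coordinate. These losses are admissible.

Since $x_t$ is independent of $\sigma_t$, we have $\mathbb Ef_t(x_t)\ge h$. The comparator $h\sum_t\sigma_te_t$ has norm at most $U$ and zero loss. Thus, $V\ge hT\ge\min\{MT,U\sqrt T\}$. ∎

The next proof uses an asymmetric test between two distributions, as do Carmon and Hinder (2024). Here the distributions combine frequent small gains with rare large losses.

**Lemma 5.** *If $0<V\le MT/4$, then $64V^2\ge UMT\log\frac V{2\epsilon}$.*

*Proof.* Put
$$a=\frac MU\le1,\qquad\pi_0=\frac a{1+a}\le\frac12,\qquad\beta=\frac{2V}{MT}\le\frac12,\qquad\pi_\pm=(1\pm\beta)\pi_0.$$
Under $P_\pm$, draw each loss independently as
$$f_t(x)=\begin{cases}|x^{(1)}|&\text{with probability }\pi_\pm,\\ a\,|U-x^{(1)}|&\text{otherwise.}\end{cases}$$
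Both losses are admissible. Neither increases when $x^{(1)}$ is clipped to $[0,U]$. On that interval, the expected loss is affine with slope $\pi_\pm-a(1-\pi_\pm)=\pm a\beta$.

Let $\xi\in[0,1]$ be the average of the clipped first coordinates of $x_1,\dots,x_T$, divided by $U$. Since $Ta\beta U=2V$, the guarantees against $0$ and $Ue_1$ imply
$$2V\,\mathbb E_+\xi\le\epsilon,\qquad2V\,\mathbb E_-(1-\xi)\le V.$$
Because $\pi_0\le\pi_+\le3/4$, the likelihood ratio of the entire sequence satisfies
$$\mathbb E_+\left(\frac{dP_-}{dP_+}\right)^2=\left(1+\frac{4\pi_0^2\beta^2}{\pi_+(1-\pi_+)}\right)^T\le e^{16a\beta^2T}=e^{64V^2/(UMT)}.$$
The Cauchy–Schwarz inequality and $\xi^2\le\xi$ now give
$$\frac14\le(\mathbb E_-\xi)^2\le\frac\epsilon{2V}\,e^{64V^2/(UMT)}.$$
Taking logarithms proves the claim. ∎

**Lower bound:** If $V>MT/4$, there is nothing to prove. Otherwise, Lemma 4 gives $V\ge U\sqrt T$. Put $v=U\sqrt T/\epsilon$.

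- If $v\ge5$, then $\log(v/2)\ge\Lambda_0/2$, so Lemma 5 gives $\sqrt{UMT\Lambda_0}\le12V$.
- If $v<5$, then $\Lambda_0<2$, so $\sqrt{UMT\Lambda_0}\le\sqrt2\,U\sqrt T\le12V$.

In both cases, $U\sqrt T+\sqrt{UMT\Lambda_0}\le13V$.

**Upper bound:** Always playing $0$ gives zero regret against the origin and regret at most $MT$ against every comparator in question. This suffices when $U\Lambda_0>MT$, since then $MT\le\sqrt{UMT\Lambda_0}$.

Otherwise, also consider Theorem 5 with $\nu=1$ and budget $\min\{\epsilon,U\sqrt T\}$. Its bound increases with the comparator norm. Moreover, $\Lambda\le2+\Lambda_0$ and $\min\{UT,L_T\}\le MT$. Its regret is therefore
$$O\left(U\sqrt T+\sqrt{UMT\Lambda_0}+U\Lambda_0\right).$$
The last term is at most the second because $U\Lambda_0\le MT$. Choosing the better of the two learners completes the proof. ∎

## C Proof of Theorem 6

**Expectation:** Since $x_t$ is independent of $f_t$, Jensen's inequality and Theorem 4 give
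$$\mathbb EF(\bar x)-F^\star\le\frac{\mathbb ER_T(x^\star)}T\le\frac{85GD+F(0)}{\sqrt T}.$$
The first claim follows from $F(0)\le F^\star+GD$.

**High probability:** Define
$$\rho_t=G\|x_t\|,\quad\Delta_t=F(x_t)-F^\star,\quad Z_t=f_t(x_t)-f_t(0),\quad Y_t=f_t(x^\star)-f_t(0).$$
Theorem 4, applied to the regularized losses, gives
$$\sum_t(Z_t-Y_t)+\frac1{\sqrt T}\sum_t\rho_t\le(171GD+B)\sqrt T.\tag{10}$$
Every active radius satisfies $2Gr_i<B\sqrt T$, so $\rho_t\le B\sqrt T/2$. Moreover, $|Z_t|\le\rho_t$ and $Z_t\ge-B$, which imply $Z_t^2\le\rho_t(Z_t+2B)$.

Let $\mathbb E_t$ denote expectation given $f_1,\dots,f_{t-1}$, and put $\eta=1/(2B\sqrt T)$. Since $\mathbb E_tZ_t\le\Delta_t$ and $\Delta_t\ge0$,
$$\eta\,\mathbb E_tZ_t^2\le\frac{\Delta_t}4+\frac{\rho_t}{\sqrt T}.$$
The inequality $e^y\le1+y+y^2$ for $y\le1$ shows that
$$\mathbb E_te^{-\eta Z_t}\le\exp\big(-\eta\,\mathbb E_tZ_t+\eta^2\mathbb E_tZ_t^2\big).$$
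Hence $\exp\big(\sum_t[\eta(\mathbb E_tZ_t-Z_t)-\eta^2\mathbb E_tZ_t^2]\big)$ has expectation at most one. Write $\iota=\log(2/\zeta)$. By Markov's inequality, with probability at least $1-\zeta/2$,
$$\sum_t(\mathbb E_tZ_t-Z_t)\le\frac14\sum_t\Delta_t+\frac1{\sqrt T}\sum_t\rho_t+2B\sqrt T\,\iota.\tag{11}$$
The $Y_t$ are independent and satisfy $|Y_t|\le GD$. By Hoeffding's inequality, with probability at least $1-\zeta/2$,
$$\sum_t(Y_t-\mathbb EY_t)\le GD\sqrt{2T\iota}.\tag{12}$$
Add (10)–(12) and use $\Delta_t=\mathbb E_tZ_t-\mathbb EY_t$. The terms containing $\rho_t$ cancel, leaving
$$\frac34\sum_t\Delta_t\le\sqrt T\left(GD\big(171+\sqrt{2\iota}\big)+B(1+2\iota)\right).$$
Jensen's inequality completes the proof. ∎

## D Additional result for unknown horizon and Lipschitz constant

In linear prediction with the hinge, logistic, or absolute loss, the norm of the feature vector is a Lipschitz constant that is available before predicting. In this situation no other input is needed.

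**Proposition 2.** *Suppose that the losses are convex and nonnegative, and that a Lipschitz constant $G_t>0$ of $f_t$ is revealed before round $t$. There is a learner with no parameters such that, for all $T$ and $u\in K$,*
$$R_T(u)=O\left(\|u\|\sqrt T\max_{t\le T}G_t+\sum_{t=1}^T\frac{f_t(0)}{\sqrt t}\right).$$

*Proof.* Let $\hat G_t$ be the smallest integer power of two that is at least $\max_{s\le t}G_s$. During the epoch $2^j\le t<2^{j+1}$, run the method of Theorem 4 with horizon $2^j$ and Lipschitz constant $\hat G_t$. Restart at the beginning of each epoch and whenever $\hat G_t$ changes. Theorem 4 applies to a run that ends early, since that run can be padded with zero losses.

The distinct values of $\hat G_t$ sum to at most $4\max_{t\le T}G_t$. The regret in epoch $j$ is therefore at most
$$340\,\|u\|\,2^{j/2}\max_{t\le T}G_t+2^{-j/2}\sum_{t\le T\text{ in epoch }j}f_t(0).$$
Sum over epochs, using $2^{-j/2}\le\sqrt{2/t}$ within epoch $j$ and $\sum_{j\ge0:\,2^j\le T}2^{j/2}=O(\sqrt T)$. ∎
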